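\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[mathscr]{eucal}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\boldsymbol{\mathscr{M}}^{(d)}}
\newcommand{\m}{\bm{\mu}}
\newcommand{\Cov}{\bm{\Sigma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
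\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\He}{He}

\begin{document}

\title[A Single Tensor Moment of a Gaussian Mixture Model]
{A Single Tensor Moment of a Gaussian Mixture Model:\\
Sharp Identifiability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian mixture model (GMM) can be fitted by matching one moment tensor, of
order $d$. This tensor does not change when the components are rescaled and
their weights are adjusted to compensate. We ask how large $d$ must be for
rescaling to be the only ambiguity, for \emph{every} mixture of $m$ Gaussians
in $\R^n$ with positive definite covariances. For $n\ge 2m+2$, the answer is
exactly $d\ge 8m-4$. This is twice the order needed when all lower moments are
also given. For centered mixtures in any dimension $n\ge2$, the answer is
exactly $d\ge 4m-2$; the bound previously available was quadratic in $m$. For
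arbitrary means in any dimension $n\ge 2$, we show that $d\ge 64m^2$ suffices.
The results follow from linear independence theorems for Gaussian moment
tensors of a fixed order. The sharp ones are proved by degenerating a linear
relation onto a plane and counting sign changes, and the general one by means of
a differential system satisfied by the moments.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Gaussian mixture models (GMMs) are among the most widely used models for
heterogeneous data, and the method of moments is the oldest way to fit them.
\citet{PKK} showed that a GMM can be matched to an empirical moment tensor of
any order $d$ without forming that tensor, at a cost per iteration that is
polynomial in $d$. They also observed that their objective has a
\emph{scaling ambiguity}. To remove it they append a constant coordinate to the
data. The $d$th moment of this \emph{augmented system} contains all the moments
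of orders $0,\dots,d$.

In this work, we ask what else is lost without augmentation. Is scaling the only
ambiguity of a single moment, and if so, from which order on? For generic
parameters, questions of this kind have been studied with secant varieties.
We want a guarantee for all parameters. Mixtures with diagonal covariances,
shared covariances or collinear means are not generic, and the worst cases turn
out to be structured mixtures of this sort.

We determine the required order exactly in high dimension, and exactly in every
dimension for centered mixtures. Together these results measure the benefit of
augmentation. In high dimension it halves the required order, while for centered
mixtures it does not lower the order at all.

\subsection{Gaussian Moments and the Scaling Ambiguity}

Throughout, $n\ge2$ and $d\ge1$, and the covariance matrix of a Gaussian is
positive definite. For $X\sim\N(\m,\Cov)$ in $\R^n$, we write
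$\M(\m,\Cov)=\E(X^{\otimes d})$. The GMM $\sum_{j=1}^m\lambda_j\N(\m_j,\Cov_j)$,
whose weights are positive and sum to one, has $d$th moment
$\sum_j\lambda_j\M(\m_j,\Cov_j)$. This sum is invariant under
\begin{equation}\label{eq:scaling}
  (\lambda_j,\m_j,\Cov_j)\longmapsto
  (\gamma_j^{-d}\lambda_j,\ \gamma_j\m_j,\ \gamma_j^2\Cov_j),
  \qquad \gamma_j\in\R\setminus\{0\}.
\end{equation}
We call $\N(\m,\Cov)$ and $\N(\gamma\m,\gamma^2\Cov)$ \emph{proportional}.
Proportional components merge into one term of the $d$th moment, and a centered
component contributes nothing when $d$ is odd. These are the only
configurations that we set aside.

\begin{definition}[Reduced families and identification]\label{def:reduced}
A finite family of Gaussians is \emph{$d$-reduced} if no two members are
proportional and, when $d$ is odd, no member has mean zero. A GMM is $d$-reduced
if its family of components is. Order $d$ \emph{identifies} a class of GMMs if
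any two $d$-reduced GMMs in the class with the same $d$th moment differ only by
relabeling and by \eqref{eq:scaling}.
\end{definition}

\subsection{Linear Independence of Gaussian Moments}

Two mixtures with equal moments give a linear relation among at most $2m$
Gaussian moment tensors. Our main result says when no such relation exists.

\begin{nnthm}[Preview of Theorems~\ref{thm:centered}, \ref{thm:high},
\ref{thm:sharp} and \ref{thm:all}]
The $d$th moments of a $d$-reduced family of $N$ Gaussians in $\R^n$ are
linearly independent in each of the following cases.
\begin{enumerate}[label={\bf(\Alph*)}]
\item All means are zero and $d\ge 2N-2$.
\item The means span a subspace of dimension at most $n-2$, and $d\ge 4N-4$.
\item The means are arbitrary and $d\ge 16N^2$.
\end{enumerate}
The bound in \textup{(A)} is optimal for all $N,n\ge2$, and the bound in
\textup{(B)} is optimal for all $N\ge2$ and $n\ge3$.
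\end{nnthm}

Part (A) says that the $k$th powers of any $k+1$ pairwise non-proportional
positive definite quadratic forms are linearly independent, just as they are
for linear forms.

\subsection{Applications to Parameter Estimation}

With exact moments, the global minimizers of the moment-matching objective are
the mixtures that reproduce the target tensor. Taking $N=2m$ above tells us
when they are the intended ones.

\begin{nnthm}[Preview of Theorem~\ref{thm:gmm}]
Let $n\ge2m+2$. Order $d$ identifies the GMMs in $\R^n$ with at most $m$
components if and only if $d\ge 8m-4$.
\end{nnthm}

Table~\ref{tab:orders} compares this with the augmented system. The factor of
two comes from parity. We construct two mixtures of $m$ Gaussians, with no
component of one proportional to a component of the other, whose even moments
agree in \emph{all} orders up to $8m-6$. In high dimension, the moment of order
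$8m-4$ separates every such pair by itself.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Mixtures of at most $m$ Gaussians & Augmented & Single moment\\
\hline
centered, $n\ge2$ & $4m-2$ & $4m-2$\\
arbitrary means, $n\ge 2m+2$ & $4m-2$ & $8m-4$\\
arbitrary means, $n\ge2$ & $4m-2$ & between $8m-4$ and $64m^2$\\
\hline
\end{tabular}
\medskip
\caption{The order from which every mixture is determined. The upper bound for
the augmented system is due to \citet{MV}. The last column, in which
``determined'' means up to \eqref{eq:scaling}, is proved here.}
\label{tab:orders}
\end{table}

\subsection{Approach and Tools}

The usual route to identifiability is to project onto a line. That route is
closed to us, because a single moment of a univariate distribution is one
number.

We instead restrict a linear relation to a plane on which the means vanish,
together with one transverse direction, and expand in the transverse variable.
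Cancellation can then occur at three levels. The first is controlled by the
sign changes of a combination of univariate Gaussian densities, and the second
by a Vandermonde determinant. What survives is a relation among powers of
binary quadratic forms, with polynomial coefficients of low degree. An integral
transform converts it into a rational function with many sign changes, which a
bound from potential theory rules out.

Without such a plane, we use a Wronskian. The classical Wronskian argument for
sums of powers needs roots of high multiplicity, which the moments of a
non-centered Gaussian lack. We use a differential system for two consecutive
moments instead, and include its transcendental solutions in the Wronskian.

\subsection{Related Work}

\citet{KMV} and \citet{MV} proved that the moments of all orders up to $4m-2$
determine every mixture of $m$ Gaussians. They count sign changes along the heat
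flow. Lemma~\ref{lem:parity} adapts their argument to moments of one parity.

The algebraic study of Gaussian moments concerns generic parameters; see, e.g.,
\citet{ARS}. For a single order, \citet{BCMO} treat centered mixtures,
\citet{Blo} proves that sixth moments identify generic mixtures of
$\Theta(n^4)$ Gaussians, and \citet{BC} prove nondefectivity results for
$d\ge5$. Generic mixtures thus need far lower orders than ours, but these
theorems exclude an unspecified subvariety of parameters. We know of no earlier
bound for a single order that covers all mixtures with nonzero means.

For centered Gaussians, the moment of order $2k$ is a multiple of the $k$th
power of a quadratic form. Wronskian and $abc$-type theorems show that $N\ge3$
pairwise non-proportional polynomials have independent $k$th powers when
$k\ge N(N-2)$; see \citet[Theorem~1.3]{Rez} for the statement and its history.
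This gives identification for $d\ge 8m(m-1)$ when $m\ge2$, and the same
quadratic condition underlies the recent identity tests of \citet{KST}. For
polynomials of unrestricted degree, quadratic growth is necessary \citep{NS}.
\citet{Rez} asks for the least number of complex binary quadratic forms with
dependent $k$th powers, and places it between $1+\sqrt{k+1}$ and
$\lfloor k/2\rfloor+2$ for $k\ge4$. For positive definite forms, our results
give the exact value $k+2$. Real methods have improved a square-root bound to a
linear one before, for sums of powers of polynomials of degree one \citep{GK}.

\subsubsection{Parallels with Electrostatics}
A combination of negative powers of quadratics is the restriction to a line of a
potential of point charges. \citet{GNS} conjectured a linear bound for its
number of critical points, which was proved by \citet{Duan} and \citet{Oli}.
\citet{BKLNZ} bound its number of zeros using the maximum principle.
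Lemma~\ref{lem:charges} is a special case of that bound, and we make no claim
to it. Our use of it is to obtain independence of \emph{positive} powers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moments as homogeneous polynomials}

Define polynomials $h_d$ by
\begin{equation}\label{eq:h}
  \sum_{d\ge0}h_d(\ell,q)\frac{t^d}{d!}=\exp\Bigl(t\ell+\frac{t^2q}{2}\Bigr),
  \qquad\text{so that}\qquad
  h_d(\ell,q)=\sum_{k=0}^{\lfloor d/2\rfloor}C_{d,k}\,\ell^{d-2k}q^k,
\end{equation}
where $C_{d,k}=d!/\bigl((d-2k)!\,k!\,2^k\bigr)$. We encode $\N(\m,\Cov)$ by the
forms $\ell(\vz)=\m^\intercal\vz$ and $q(\vz)=\vz^\intercal\Cov\vz$. Then
\[
  \bigl\langle\M(\m,\Cov),\vz^{\otimes d}\bigr\rangle=h_d(\ell(\vz),q(\vz));
\]
see \citet[Theorem~3.1]{PKK}. A symmetric tensor is determined by this
polynomial, so linear relations among moment tensors are the same as linear
relations among the forms $h_d(\ell_j,q_j)$. The generating function gives
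\begin{gather}
  h_d=\ell h_{d-1}+(d-1)qh_{d-2},\qquad
  \partial_\ell h_d=d\,h_{d-1},\qquad
  \partial_q h_d=\tbinom d2h_{d-2},\label{eq:rec}\\
  h_d(\ell,q+Q)=\sum_{k=0}^{\lfloor d/2\rfloor}C_{d,k}\,h_{d-2k}(\ell,q)\,Q^k.
  \label{eq:add}
\end{gather}
The polynomial $\He_r(x)=h_r(x,-1)$ is the $r$th Hermite polynomial. Its roots
are real, simple and symmetric about zero.

\subsection{Normalization and separating vectors}\label{sec:normalize}

Consider a $d$-reduced family and a vector $\vw_0\neq0$. To \emph{normalize the
family at $\vw_0$} is to replace each member by a proportional one with
$q_j(\vw_0)=1$. This multiplies each moment by a nonzero constant. Afterwards,
the pairs of forms $(\ell_j^2,q_j)$ are distinct. Hence every $\vv$ outside a
proper algebraic subset of $\R^n$ has two properties: the pairs of numbers
$(\ell_j(\vv)^2,q_j(\vv))$ are distinct, and $\ell_j(\vv)\neq0$ whenever
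$\ell_j\ne0$. We call such a vector \emph{separating}.

\subsection{Sign changes and moments}

For $f:\R\to\R$, let $\sch(f)$ be the supremum of the integers $S$ for which $f$
takes nonzero values of alternating sign at some points $t_0<\dots<t_S$.
A bound $\sch(f)\le S$ is preserved under pointwise limits.

\begin{lemma}[Sign changes and moments]\label{lem:moments}
Let $f\neq0$ be real analytic, with $\sch(f)\le S$ and $(1+|t|^S)f(t)$
integrable. Then $\int t^rf(t)\,dt\ne0$ for some $0\le r\le S$.
\end{lemma}

\begin{proof}
Let $P$ be the monic polynomial with a simple root at each point where $f$
changes sign. Then $\deg P\le S$, and $Pf$ is nonzero and has one sign. So
$\int Pf\neq0$.
\end{proof}

\begin{lemma}[Negative powers of quadratics; see \citealp{BKLNZ}]
\label{lem:charges}
Let $s$ be a positive integer, and let $q_1,\dots,q_L$ be polynomials of degree
two that are positive on $\R$. Every real linear combination $f$ of
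$q_1^{-s},\dots,q_L^{-s}$ satisfies $\sch(f)\le2L-2$.
\end{lemma}

For completeness, Appendix~\ref{app:charges} gives the short proof of this case.

\section{Moments of Centered Gaussians}\label{sec:centered}

We begin with relations among powers of binary quadratic forms. Constant
coefficients are enough for centered Gaussians, but polynomial coefficients are
needed in Section~\ref{sec:high}.

\subsection{Powers of definite binary forms}

\begin{proposition}\label{prop:binary}
Let $Q_1,\dots,Q_T$ be pairwise non-proportional positive definite binary
quadratic forms, and let $p_1,\dots,p_T$ be nonzero real binary forms. Suppose
that
\begin{equation}\label{eq:binary}
  \sum_{g=1}^Tp_g\,Q_g^{k_g}=0,
\end{equation}
where the $k_g$ are nonnegative integers and every term has degree $D$. Put
$L=\sum_g(\deg p_g+1)$. Then $D\le 2L-4$ if $D$ is even, and $D\le 3L-5$ for
either parity.
\end{proposition}

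\begin{proof}
First let $D=2K$, and write $\deg p_g=2\kappa_g$, so that $k_g=K-\kappa_g$.
We set the second variable equal to one and absorb constants into $p_g$. Then
$Q_g$ becomes $q_g(t)=(t-x_g)^2+y_g^2$, where $y_g>0$ and the points
$(x_g,y_g)$ are distinct. We use the transform
\[
  \mathcal I[f](x)=\int_\R(x-t)^{2K}f(t)\,dt,
\]
which is a classical intertwining operator for $\mathrm{SL}_2(\R)$.

\emph{Step 1: from positive to negative powers.}
Fix $g$ and drop it from the notation. Substitute $t=x_0+y_0\tan\theta$, where
$q(t)=(t-x_0)^2+y_0^2$, so that $q(t)=y_0^2/\cos^2\theta$. The functions
$p/q^\kappa$ with $\deg p\le2\kappa$ are then exactly the elements of the space
$V_\kappa$ of real trigonometric polynomials in the functions
$e^{2\ii\nu\theta}$, $|\nu|\le\kappa$. For $\phi\in V_\kappa$ and
$x=x_0+y_0\tan\psi$, the identity
$x-t=y_0\sin(\psi-\theta)/(\cos\psi\cos\theta)$ gives
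\[
  \mathcal I\bigl[\phi\,q^{-K-1}\bigr](x)
  =y_0^{-2K-1}\,q(x)^K\int_{-\pi/2}^{\pi/2}\sin^{2K}(\psi-\theta)\,
  \phi(\theta)\,d\theta .
\]
The coefficient of $e^{2\ii\nu\theta}$ in $\sin^{2K}\theta$ is
$(-1)^\nu4^{-K}\binom{2K}{K+\nu}$, which is nonzero for $|\nu|\le K$. Since
$\kappa\le K$, the convolution on the right is a bijection of $V_\kappa$.
Thus, for each $g$, there is a nonzero $\phi_g\in V_{\kappa_g}$ with
$\mathcal I[\phi_gq_g^{-K-1}]=p_gq_g^{k_g}$.

Let $f=\sum_g\phi_gq_g^{-K-1}$. Its $g$th term is a nonzero rational function of
$t$ that vanishes at infinity. That term therefore has a pole, and its poles are
roots of $q_g$. Different $q_g$ have no common root, so $f\ne0$. On the other
hand, \eqref{eq:binary} says that $\mathcal I[f]=0$, that is,
\begin{equation}\label{eq:vanish}
  \int_\R t^rf(t)\,dt=0\qquad\text{for }0\le r\le2K.
\end{equation}

\emph{Step 2: counting sign changes.}
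Again fix $g$ and drop it from the notation. For $0<\epsilon<1$ and
$l=0,\dots,2\kappa$, put
\[
  q_{l,\epsilon}=q\cdot\bigl(1+\epsilon\cos(2\theta-\theta_l)\bigr),
  \qquad \theta_l=\frac{2\pi l}{2\kappa+1}.
\]
The second factor lies in $V_1$ and is at least $1-\epsilon$, so
$q_{l,\epsilon}$ is a positive polynomial of degree two in $t$. For
$|\nu|\le\kappa$, the binomial series gives
\[
  \frac1{2\kappa+1}\sum_{l=0}^{2\kappa}e^{\ii\nu\theta_l}\,
  q_{l,\epsilon}^{-K-1}
  =q^{-K-1}\Bigl[\tbinom{-K-1}{|\nu|}\Bigl(\frac\epsilon2\Bigr)^{|\nu|}
  e^{2\ii\nu\theta}+O(\epsilon^{|\nu|+1})\Bigr].
\]
Indeed, the $a$th power of the cosine contains only frequencies $\nu'$ with
$|\nu'|\le a$, and the average retains those with
$\nu'\equiv\nu\pmod{2\kappa+1}$. For $a\le|\nu|$, this leaves only $a=|\nu|$ and
$\nu'=\nu$.

Dividing by $\epsilon^{|\nu|}$ and taking real and imaginary parts, we see that
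$\phi_gq_g^{-K-1}$ is a pointwise limit of real combinations of the
$2\kappa_g+1$ functions $q_{l,\epsilon}^{-K-1}$. So $f$ is a pointwise limit of
combinations of $L$ such functions, and Lemma~\ref{lem:charges} gives
$\sch(f)\le2L-2$. By Lemma~\ref{lem:moments} and \eqref{eq:vanish}, we must have
$2L-2>2K$. Hence $D\le2L-4\le3L-5$.

\emph{Step 3: odd degree.}
If $D$ is odd, every $p_g$ has odd degree, so $T\le L/2$. Multiply
\eqref{eq:binary} by a nonzero linear form. The even case gives
$D+1\le2(L+T)-4\le 3L-4$.
\end{proof}

\subsection{Independence of centered moments}

\begin{theorem}\label{thm:centered}
If $d\ge2N-2$ is even, then the $d$th moments of $N$ pairwise non-proportional
centered Gaussians are linearly independent.
\end{theorem}

\begin{proof}
The moments are nonzero multiples of the forms $q_j^{d/2}$. Normalize at any
$\vw_0$, and restrict to the plane spanned by $\vw_0$ and a separating vector
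independent of it. The restrictions of the $q_j$ are pairwise non-proportional.
A nontrivial relation would give \eqref{eq:binary} with constant $p_g$, $D=d$
and $L\le N$. Proposition~\ref{prop:binary} would then give $d\le2N-4$.
\end{proof}

\begin{example}\label{ex:centered}
Let $\Cov_j=\diag(1,\dots,1,j+1)$ for $j=0,\dots,N-1$. For even $d$, the tensor
$\M(\mathbf 0,\Cov_j)$ is a polynomial in $j$ of degree $d/2$, and for odd $d$
it is zero. Taking finite differences,
\[
  \sum_{j=0}^{N-1}(-1)^j\binom{N-1}{j}\M(\mathbf 0,\Cov_j)=0
  \qquad\text{for all }d\le2N-3 .
\]
So Theorem~\ref{thm:centered} is sharp. For $N=2m$, the even and odd values of
$j$ give two mixtures of $m$ Gaussians, with weights $2^{2-2m}\binom{2m-1}j$,
that agree in all moments of order at most $4m-3$. Thus the order $4m-2$ is also
necessary for the augmented system.
\end{example}

\section{General Means in High Dimension}\label{sec:high}

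We now allow nonzero means. In this section, $\rho\in\{0,1\}$ denotes the parity
of the moments under consideration.

\subsection{Univariate moments of one parity}

For $\theta=(c_j,\mu_j,b_j)_{j=1}^N\in\R^{3N}$, write
\begin{equation}\label{eq:u}
  u_r(\theta)=\sum_{j=1}^Nc_j\,h_r(\mu_j,b_j).
\end{equation}
When the $b_j$ are positive, this is the $r$th moment of a signed combination of
univariate Gaussians with means $\mu_j$ and variances $b_j$.

\begin{lemma}\label{lem:parity}
Suppose that all $c_j\ne0$, all $b_j>0$, and the pairs $(\mu_j^2,b_j)$ are
distinct. If $\rho=1$, suppose also that all $\mu_j\neq0$. Then
$u_r(\theta)\ne0$ for some $r\equiv\rho\pmod2$ with $r\le4N-4+\rho$.
\end{lemma}

\begin{proof}
Let $\varphi_b$ be the centered Gaussian measure of variance $b$, with
$\varphi_0=\delta_0$. Put
$\eta_j=c_j(\delta_{\mu_j}+(-1)^\rho\delta_{-\mu_j})$, and let $f$ be the density
of $\sum_j\varphi_{b_j}*\eta_j$. Distinct Gaussian densities are linearly
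independent, as one sees by comparing their tails, so $f\neq0$. The $r$th moment
of $f$ is $2u_r(\theta)$ if $r\equiv\rho$, and is zero otherwise. By
Lemma~\ref{lem:moments}, it is enough to show that $\sch(f)\le4N-4+\rho$.

Say that a signed measure has at most $S$ sign changes if $\R$ is a disjoint
union of $S+1$ intervals, single points allowed, on each of which the measure
has one sign. Adding an atom raises this count by at most two. Convolution with
a Gaussian does not raise it, by the variation-diminishing property of the
Gaussian kernel \citep{Kar}. Order the terms so that $b_1\ge\dots\ge b_N$, and
define
\[
  \nu_1=\eta_1,\qquad \nu_{j+1}=\varphi_{b_j-b_{j+1}}*\nu_j+\eta_{j+1}.
\]
The measure $\nu_1$ has $\rho$ sign changes, and each step adds at most four.
Since $f$ is the density of $\varphi_{b_N}*\nu_N$, the bound follows.
\end{proof}

The bound is attained, with coefficients of alternating sign.

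\begin{proposition}\label{prop:extremal}
For every $N\ge1$ and $\rho\in\{0,1\}$, there is a $\theta\in\R^{3N}$ with
$(-1)^{j-1}c_j>0$, $\mu_j>0$ and distinct $b_j>0$, such that $u_r(\theta)=0$ for
all $r\equiv\rho\pmod 2$ with $r<4N-4+\rho$.
\end{proposition}

The construction shrinks an existing configuration and adds one Gaussian whose
mean is near a root of a Hermite polynomial. The details are in
Appendix~\ref{app:extremal}.

\subsection{Independence of moments with general means}

The next theorem shows that the univariate obstruction is the worst one, as soon
as there is a plane orthogonal to all the means.

\begin{theorem}\label{thm:high}
Consider a $d$-reduced family of $N$ Gaussians in $\R^n$ whose means span a
subspace of dimension at most $n-2$. If $d\ge4N-4$, then their $d$th moments are
linearly independent.
\end{theorem}

\begin{proof}
If $n=2$, the family is centered and Theorem~\ref{thm:centered} applies. So let
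$n\ge3$, and suppose that $\sum_jc_jh_d(\ell_j,q_j)=0$ is a nontrivial relation.
After discarding terms, we may assume that all $c_j\neq0$. Let $\rho$ be the
parity of $d$. Then
\begin{equation}\label{eq:dlarge}
  d\ge4N-4+\rho .
\end{equation}

Choose a plane $W$ on which all $\ell_j$ vanish, normalize the family at some
$\vw_0\in W$, and choose a separating vector $\vv\notin W$. Let $Q_j$ be the
restriction of $q_j$ to $W$. Completing the square gives, for $\vw\in W$ and
$y\in\R$,
\[
  \ell_j(\vw+y\vv)=\mu_jy,\qquad
  q_j(\vw+y\vv)=Q_j(\vw+y\va_j)+b_jy^2,
\]
with $\va_j\in W$ and $b_j>0$. Because $Q_j(\vw_0)=1$, any two of the $Q_j$ are
equal or non-proportional. We partition the indices into \emph{classes}
according to $Q_j$, and each class into \emph{blocks} according to $\va_j$.
Because $\vv$ is separating, the pairs $(\mu_j^2,b_j)$ within a block are
distinct, and all $\mu_j\ne0$ if $\rho=1$. We find the lowest power of $y$ first
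in a block, then in a class, and then in the whole relation.

\emph{Step 1: one block.}
Let $B$ be a block, with data $Q$ and $\va$. By \eqref{eq:add}, its contribution
to the relation is
\begin{equation}\label{eq:block}
  \sum_{k=0}^{\lfloor d/2\rfloor}C_{d,k}\,u_{B,d-2k}\;y^{d-2k}\,Q(\vw+y\va)^k,
  \qquad u_{B,r}=\sum_{j\in B}c_jh_r(\mu_j,b_j).
\end{equation}
Let $r_B$ be the least $r\equiv\rho$ with $u_{B,r}\ne0$. By
Lemma~\ref{lem:parity} and \eqref{eq:dlarge},
\begin{equation}\label{eq:rB}
  r_B\le4|B|-4+\rho\le d .
\end{equation}

\emph{Step 2: one class.}
Consider a class with $N'$ members and form $Q$. Let $r$ be the least value of
$r_B$ among its blocks, let $S$ be the number of blocks attaining it, and put
$k=(d-r)/2$. Applying \eqref{eq:rB} to one of these blocks, and counting at
least one member for each of the others, gives
\begin{equation}\label{eq:size}
  N'\ge S+\frac{r-\rho}4 .
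\end{equation}
With \eqref{eq:dlarge}, this implies $2k\ge4(S-1)$, and so $k\ge S-1$.

Write $Q=\zeta\bar\zeta$, where $\zeta:W\to\mathbb C$ is a real-linear
bijection, and regard $\zeta,\bar\zeta,y$ as independent variables. Then
\[
  Q(\vw+y\va)=(\zeta+\alpha y)(\bar\zeta+\bar\alpha y),\qquad\alpha=\zeta(\va),
\]
and distinct blocks have distinct values $\alpha_B$. Let $F$ be the contribution
of the class. By \eqref{eq:block}, $F$ is divisible by $y^r$ and has degree at
most $k$ in each of $\zeta$ and $\bar\zeta$. Its coefficient of $\bar\zeta^k$ is
\[
  C_{d,k}\,y^r\sum_{B:\,r_B=r}u_{B,r}\,(\zeta+\alpha_By)^k .
\]
The Vandermonde matrix of the $S$ numbers $\alpha_B$ is invertible, so one of
the sums $\sum_Bu_{B,r}\alpha_B^{\,l}$ with $0\le l\le S-1\le k$ is nonzero.
Therefore
\[
  F=y^{r+i}f(\vw)+O(y^{r+i+1})\qquad\text{for some }0\le i\le S-1,
\]
where $f$ is a nonzero real form of degree $2k-i$. Each monomial of $f$ has
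degree at most $k$ in each of $\zeta,\bar\zeta$, and hence degree at least $k-i$
in each. It follows that
\begin{equation}\label{eq:lead}
  f=p\,Q^{k-i},\qquad p\text{ a nonzero real form of degree }i .
\end{equation}

\emph{Step 3: the whole relation.}
Number the classes with the smallest value of $r+i$ as $g=1,\dots,T$, and
attach the subscript $g$ to their data. By \eqref{eq:lead}, the lowest
coefficient in $y$ of the relation is
\[
  \sum_{g=1}^Tp_g\,Q_g^{k_g-i_g}=0 .
\]
Its terms are nonzero, so $T\ge2$, and they have degree $D=d-r_1-i_1$. Put
$L=\sum_g(i_g+1)$; then $i_1\le L-2$. Since $S_g\ge i_g+1$ and $r_g\ge\rho$,
summing \eqref{eq:size} gives $N\ge L+(r_1-\rho)/4$. Now \eqref{eq:dlarge}
yields
\[
  D\ge4N-4+\rho-r_1-i_1\ge4L-4-i_1\ge3L-2 .
\]
This contradicts Proposition~\ref{prop:binary}.
\end{proof}

\subsection{Sharpness of the bound}

\begin{theorem}\label{thm:sharp}
For all $n,N\ge2$ and $\rho\in\{0,1\}$, there are $N$ pairwise non-proportional
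Gaussians in $\R^n$, with diagonal covariances and nonzero means on one
coordinate axis, and numbers $c_j$ with $(-1)^{j-1}c_j>0$, such that
\[
  \sum_{j=1}^Nc_j\M(\m_j,\Cov_j)=0
  \qquad\text{for all }d\equiv\rho\!\!\pmod2\text{ with }d<4N-4 .
\]
If $\rho=0$, then also $\sum_jc_j=0$.
\end{theorem}

\begin{proof}
Take $\theta$ from Proposition~\ref{prop:extremal}, and put $\m_j=\mu_j\ve_n$
and $\Cov_j=\diag(1,\dots,1,b_j)$. No two of these are proportional, because the
$b_j$ are distinct. By \eqref{eq:add},
\[
  \sum_jc_jh_d(\ell_j,q_j)
  =\sum_kC_{d,k}\,u_{d-2k}(\theta)\,z_n^{d-2k}\,(z_1^2+\dots+z_{n-1}^2)^k=0 .
\]
The last assertion is the equation $u_0(\theta)=0$.
\end{proof}

\begin{example}
Take $N=2$ and $d=3$. In every dimension, the third moment of
$\N(2\ve_n,\mathbf I)$ is twice that of
$\N(\ve_n,\mathbf I+\ve_n\ve_n^\intercal)$. The latter corresponds to the form
$z_n(3z_1^2+\dots+3z_{n-1}^2+7z_n^2)$.
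\end{example}

\begin{example}\label{ex:plane}
The hypothesis on the means in Theorem~\ref{thm:high} cannot simply be dropped.
In $\R^2$, the Gaussian with mean $(\sqrt6,0)$ and covariance $\diag(1,5)$ has
fourth moment
\[
  75z_1^4+210z_1^2z_2^2+75z_2^4 .
\]
By symmetry, so does the Gaussian with mean $(0,\sqrt6)$ and covariance
$\diag(5,1)$. This is a relation with $N=2$ and $d=4N-4$.
\end{example}

\section{General Means in Every Dimension}\label{sec:all}

Despite Example~\ref{ex:plane}, independence holds in every dimension from an
order that depends only on $N$.

\subsection{A differential system for Gaussian moments}

Let $q(x)$ be a monic real quadratic with no real root, let $\ell(x)$ be a real
polynomial of degree one, and let $d\ge3$. Put
\[
  \beta=\ell'-\frac{\ell q'}{2q}=\sqrt q\,\bigl(\ell/\sqrt q\bigr)',
\]
which is a nonzero rational function. By \eqref{eq:rec}, the pair
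$(F,Z)=(h_d(\ell,q),h_{d-1}(\ell,q))$ solves
\begin{equation}\label{eq:system}
  \begin{bmatrix}Y_1\\Y_2\end{bmatrix}'
  =\begin{bmatrix}
     \dfrac{d\,q'}{2q} & d\,\beta\\[3mm]
     \dfrac{\beta}{q} & \dfrac{(d-1)q'}{2q}-\dfrac{\beta\ell}{q}
   \end{bmatrix}
   \begin{bmatrix}Y_1\\Y_2\end{bmatrix}.
\end{equation}
Every entry of the matrix has the form $P/q^2$ with $\deg P\le4$, however large
$d$ is. By Liouville's formula, there is a second solution $(G,H)$, analytic on
$\R$, with
\begin{equation}\label{eq:Delta}
  FH-GZ=\Delta:=q^{d-1/2}\exp\Bigl(-\frac{\ell^2}{2q}\Bigr).
\end{equation}
Unlike the moments, the second solutions are independent in every order.

\begin{lemma}\label{lem:second}
Let $(\ell_j,q_j)$ be finitely many pairs as above, with $(\ell_j^2,q_j)$
distinct, and let $G_j$ be the corresponding functions. Then no nontrivial real
linear combination of the $G_j$ is a polynomial of degree at most $d$.
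\end{lemma}

The proof is in Appendix~\ref{app:second}.

\subsection{Independence in every dimension}

\begin{theorem}\label{thm:all}
If $d\ge16N^2$, then the $d$th moments of any $d$-reduced family of $N$
Gaussians are linearly independent.
\end{theorem}

\begin{proof}
Normalize at a vector $\vw_0$ on which no nonzero $\ell_j$ vanishes. Restrict to
the line $x\mapsto x\vw_0+\vv$, where $\vv$ is separating and independent of
$\vw_0$. Then each $q_j$ is a monic quadratic with no real root, each $\ell_j$
is zero or has degree one, and the pairs $(\ell_j^2,q_j)$ are distinct. The
polynomial $F_j=h_d(\ell_j,q_j)$ has degree exactly $d$. Indeed, its coefficient
of $x^d$ is $h_d(\ell_j',1)$, which by \eqref{eq:h} vanishes only if $d$ is odd
and $\ell_j=0$.

Suppose that the $F_j$ are dependent. Passing to a minimal dependent subfamily,
we may assume that $\sum_{j=1}^Nc_jF_j=0$ with all $c_j\ne0$, and that
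$F_1,\dots,F_{N-1}$ are independent. Let $J=\{j:\ell_j\neq0\}$. By
Theorem~\ref{thm:centered}, applied in the plane of $\vw_0$ and $\vv$, the set
$J$ is not empty; say $1\in J$. For $j\in J$, define $Z_j$ and $G_j$ as above.
Put $M=N-1+|J|\le2N-1$. By Lemma~\ref{lem:second}, the $M$ analytic functions
\begin{equation}\label{eq:list}
  F_1,\dots,F_{N-1}\qquad\text{and}\qquad G_j\quad(j\in J)
\end{equation}
are linearly independent, so their Wronskian is not identically zero.

Write $[Y]=(Y,Y',\dots,Y^{(M-1)})^\intercal$. For $j\in J$, repeated
differentiation of \eqref{eq:system} produces vectors $\va_j,\vb_j$ of rational
functions such that $[Y_1]=Y_1\va_j+Y_2\vb_j$ for every solution of the $j$th
system. For $j\notin J$, the equation $F_j'=(d\,q_j'/2q_j)F_j$ similarly gives
$[F_j]=F_j\va_j$. Each differentiation contributes at most a factor $q_j^2$ to
the denominator and four to the degree of the numerator. Hence all entries of
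$\va_j$ and $\vb_j$ have the form
\begin{equation}\label{eq:entries}
  P/q_j^{2(M-1)},\qquad\deg P\le4(M-1).
\end{equation}

Let $\mathbf A$ be the $M\times(M+1)$ matrix with these vectors as its columns.
At every real $x$, its column space contains $[Y]$ for each function $Y$ in
\eqref{eq:list}. So $\mathbf A$ has rank $M$ over $\R(x)$, and its kernel is the
line spanned by its signed maximal minors. Multiply these minors by the product
of the $M+1$ column denominators in \eqref{eq:entries}. We obtain a vector
spanning the kernel whose entries are polynomials of degree at most $4(M^2-1)$.

The relation $\sum_jc_j[F_j]=0$ shows that the kernel also contains the vector
with entries $c_jF_j$ $(1\le j\le N)$ and $c_jZ_j$ $(j\in J)$. Therefore
$F_1/Z_1$ is a quotient of two polynomials of degree at most $4(M^2-1)$.

Finally, $F_1$ and $Z_1$ have no common complex root. At a root of $q_1$ we have
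$F_1=\ell_1^d\ne0$. At any other point, $h_d=h_{d-1}=0$ would force $h_0=0$ by
the recursion \eqref{eq:rec}. It follows that
$d=\deg F_1\le4(M^2-1)<16N^2$, a contradiction.
\end{proof}

\section{Gaussian Mixture Models}\label{sec:gmm}

We can now answer the question of Section~\ref{sec:intro}.

\begin{theorem}\label{thm:gmm}
Let $m\ge1$ and $n\ge2$, and consider the GMMs in $\R^n$ with at most $m$
components.
\begin{enumerate}[label={\bf(\Alph*)}]
\item An even order $d$ identifies those with centered components if and only if
$d\ge4m-2$.
\item If $n\ge2m+2$, then order $d$ identifies all of them if and only if
$d\ge8m-4$. The same threshold holds for those with diagonal covariances.
\item For every $n\ge 2$, order $d$ identifies all of them if $d\ge64m^2$, and
does not if $d<8m-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that two $d$-reduced GMMs have the same $d$th moment. Group their
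components by proportionality, and choose one representative from each group.
The representatives form a $d$-reduced family of $N\le2m$ Gaussians. In case
(B), their means span at most $2m\le n-2$ dimensions. Under the respective lower
bounds on $d$, their moments are independent by Theorem~\ref{thm:centered},
\ref{thm:high} or \ref{thm:all}. So the two mixtures contribute equally in each
group. A group contains at most one component of each mixture, and therefore
exactly one of each. If the two are related by the factor $\gamma$, their weights
satisfy $\lambda=\gamma^d\tilde\lambda$. This is \eqref{eq:scaling}.

Example~\ref{ex:centered} gives the converse in (A). For the converses in (B)
and (C), let $d<8m-4$ and apply Theorem~\ref{thm:sharp} with $N=2m$. We get
\[
  \sum_{j\text{ odd}}|c_j|\,\M(\m_j,\Cov_j)
  =\sum_{j\text{ even}}|c_j|\,\M(\m_j,\Cov_j).
\]
On each side, let $s$ be the sum of the coefficients and apply
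\eqref{eq:scaling} with all $\gamma_j=s^{1/d}$. The result is two $d$-reduced
GMMs with $m$ components, diagonal covariances and the same $d$th moment. No
component of one is proportional to a component of the other.
\end{proof}

In the even case of the last construction, the two sums $s$ are equal, so we may
simply divide by $s$. This gives the pair mentioned in the introduction, whose
even moments agree in all orders up to $8m-6$.

\section{Conclusions}\label{sec:conclusions}

From an order that depends only on the number of components, scaling is the only
ambiguity in matching a single moment tensor of a GMM. No separation or
genericity is required. The order is exactly $4m-2$ for centered mixtures, and
exactly $8m-4$ for general mixtures in dimension at least $2m+2$.

Two questions remain. First, for general means in lower dimensions we have only
placed the order between $8m-4$ and $64m^2$. Example~\ref{ex:plane} shows that
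the lower value can be exceeded in the plane. We do not know whether this
happens for any $n\ge3$, or whether the order is always linear in $m$. Second,
our results concern exact moments. They imply that the matrix of inner products
$\langle\M(\m_i,\Cov_i),\M(\m_j,\Cov_j)\rangle$, which \citet{PKK} compute
implicitly, is positive definite in the stated ranges. A lower bound on its
smallest eigenvalue would be a first step toward guarantees for sample moments.

\appendix

\section{Supporting Lemmas and Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:charges}}\label{app:charges}

This is the maximum principle argument for which we credited \citet{BKLNZ}.

\begin{proof}
After merging and discarding terms, we may write $f=\sum_{j=1}^Lc_jq_j^{-s}$
with $c_j\neq0$ and $q_j(t)=(t-x_j)^2+y_j^2$, where the points $(x_j,y_j)$ are
distinct and $y_j>0$. Let $\sigma$ be uniformly distributed on the unit sphere
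of $\R^{2s+1}$. On $\R\times\R^{2s+1}$, define
\[
  U(x,\mathbf y)=\sum_{j=1}^Lc_j\,
  \E\Bigl[\bigl((x-x_j)^2+\|\mathbf y-y_j\sigma\|^2\bigr)^{-s}\Bigr].
\]
The kernel $\|\cdot\|^{-2s}$ is harmonic in dimension $2s+2$. So $U$ is harmonic
away from the disjoint spheres $\{x=x_j,\ \|\mathbf y\|=y_j\}$, and it tends to
zero at infinity. These spheres have dimension $2s$, so the $j$th expectation
diverges on the $j$th sphere. By Fatou's lemma, $U$ tends to
$\operatorname{sign}(c_j)\cdot\infty$ there.

Since $U$ depends only on $x$ and $y=\|\mathbf y\|$, it defines a continuous map
from the closed half-plane $\{y\ge0\}$ to $[-\infty,\infty]$. Its restriction to
the boundary line is $f$. Every connected component of $\{U\ne0\}$ in the
half-plane contains one of the points $(x_j,y_j)$. Otherwise $U$ would be
harmonic on the preimage of that component, and would vanish on the boundary of
the preimage and at infinity, contrary to the maximum principle. So there are at
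most $L$ components.

Let $f$ alternate in sign at $t_0<\dots<t_S$, and label each $t_i$ by its
component. Neighbouring labels differ. The labels contain no subsequence of the
form $a,b,a,b$ with $a\ne b$, since disjoint paths in a closed half-plane cannot
join interlaced pairs of boundary points. A sequence in $L$ letters with these
two properties has length at most $2L-1$ \citep{DS}. Thus $S\le2L-2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extremal}}\label{app:extremal}

\begin{proof}
All orders $r$ in this proof are nonnegative and have parity $\rho$. By
\eqref{eq:add}, adding a constant to every $b_j$ changes $u_r$ by a linear
combination of the $u_{r'}$ with $r'<r$. Such a shift preserves the order and
the value of the first nonzero $u_r$. We may therefore let the $b_j$ be
arbitrary distinct real numbers, both in the proposition and when applying
Lemma~\ref{lem:parity}.

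We use induction on $N$, and require in addition that the gradients
$\nabla u_r(\theta)$ with $r<4N-4+\rho$ be linearly independent. For $N=1$ there
are no such orders, and we take $c_1=\mu_1=b_1=1$.

Let $\theta_*$ be a solution for $N$, and put $R=4N-4+\rho$. By
Lemma~\ref{lem:parity}, $u_R(\theta_*)\neq0$. Let $\xi$ be a positive root of
$\He_{R+2}$. From \eqref{eq:rec},
\[
  \xi\,\He_{R+2}'(\xi)=(R+2)(R+1)\He_R(\xi).
\]
The root is simple, so $\He_R(\xi)$ is nonzero and has the sign of
$\He_{R+2}'(\xi)$. Put $c_*=-u_R(\theta_*)/\He_R(\xi)$. We can arrange that
$(-1)^Nc_*>0$. For $N=1$, we have $c_*=-\xi^{-\rho}<0$. For $N\ge2$, the
polynomial $\He_{R+2}$ has at least two positive roots, and its derivative has
opposite signs at consecutive roots, so we choose $\xi$ accordingly.

Consider the following functions of $(\theta,c,\mu,\epsilon)$:
\begin{align*}
  E_r&=u_r(\theta)+\epsilon^{R-r}c\He_r(\mu)\qquad(r<R),\\
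  E_R&=u_R(\theta)+c\He_R(\mu),\\
  E_{R+2}&=\epsilon^2u_{R+2}(\theta)+c\He_{R+2}(\mu).
\end{align*}
They all vanish at $(\theta_*,c_*,\xi,0)$. At that point, their gradients with
respect to $(\theta,c,\mu)$ are
\[
  (\nabla u_r,\,0,\,0),\qquad
  \bigl(\nabla u_R,\,\He_R(\xi),\,c_*\He_R'(\xi)\bigr),\qquad
  \bigl(\mathbf 0,\,0,\,c_*\He_{R+2}'(\xi)\bigr),
\]
which are linearly independent. By the implicit function theorem, for small
$\epsilon>0$ the functions have a common zero $(\theta,c,\mu)$ that tends to
$(\theta_*,c_*,\xi)$ as $\epsilon\to0$, and their gradients remain independent
there.

Fix such a small $\epsilon$, and let $\tilde\theta$ consist of the $N+1$ triples
\[
  (\epsilon^{-R}c_j,\ \epsilon\mu_j,\ \epsilon^2b_j)\quad(1\le j\le N)
  \qquad\text{and}\qquad(c,\ \mu,\ -1).
\]
Then $u_r(\tilde\theta)=\epsilon^{r-R}u_r(\theta)+c\He_r(\mu)$. This equals
$\epsilon^{r-R}E_r$ for $r\le R$, and $E_{R+2}$ for $r=R+2$. So the $u_r$ with
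$r<R+4$ vanish at $\tilde\theta$ and have independent gradients there. For small
$\epsilon$, the first entries of the triples alternate in sign, the second are
positive, and the third are distinct. This completes the induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}\label{app:second}

\begin{proof}
The logarithmic derivative of a rational function has only simple poles. The
function $\Delta_j'/\Delta_j$ is rational and has double poles at the roots of
$q_j$, so $\Delta_j$ is not rational. Likewise, $\Delta_i/\Delta_j$ can be
rational only if $\ell_i^2/q_i-\ell_j^2/q_j$ has no poles. In that case
$q_i=q_j$, and this irreducible real quadratic divides
$(\ell_i-\ell_j)(\ell_i+\ell_j)$. Then $\ell_i^2=\ell_j^2$, and so $i=j$.

It follows that the $\Delta_j$ are linearly independent over $\R(x)$. Indeed, a
shortest nontrivial relation has at least two terms. Divide it by one of its
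terms and differentiate. That term disappears. Each other quotient is
nonconstant and has a rational logarithmic derivative, so it is multiplied by a
nonzero rational function. This gives a shorter nontrivial relation.

By \eqref{eq:system} and \eqref{eq:Delta},
\begin{equation}\label{eq:quotient}
  (G_j/F_j)'=d\,\beta_j\Delta_j/F_j^2 .
\end{equation}
Apply Leibniz's rule to $G_j=F_j\cdot(G_j/F_j)$. Since $F_j^{(d+1)}=0$, we get
$G_j^{(d+1)}=R_j\Delta_j$ for a rational function $R_j$. Moreover $R_j\neq0$, as
otherwise $G_j$ would be a polynomial and \eqref{eq:quotient} would make
$\Delta_j$ rational. If $\sum_j\gamma_jG_j$ is a polynomial of degree at most
$d$, then $\sum_j\gamma_jR_j\Delta_j=0$, and hence all $\gamma_j=0$.
\end{proof}

\end{document}
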